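# Sharp Conditions for Convexity and Control Limits in Robust Control of Partially Observable Failing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maintenance model of Kim (2016), in which a decision maker with discount factor $\alpha$ distrusts both the posterior distribution of a hidden state (entropy penalty $\theta_P$) and the law by which it moves (penalty $\theta_T$). That paper states that the robust value function $W$ is always convex, and that a control limit is optimal for two states when $\theta_P=\infty$. We show that both statements are false in general, and we replace them. First, $W$ is convex for every system if and only if $\alpha\theta_P\le(1-\alpha)\theta_T$. For finite penalties this inequality yields more: $\exp(-W/(\theta_P+\theta_T))$ is concave. The same inequality decides whether better monitoring can ever lower $W$. Second, under likelihood ratio assumptions and an explicit cost condition, the optimal policy is monotone for any number of states, with both kinds of ambiguity present. Third, consider two states, where failure does not make maintenance cheaper and a failed system is worth stopping. A control limit is optimal for all sensors, failure probabilities and penalties if and only if failure raises the maintenance cost by no more than it lowers the profit per period. Otherwise the stopping region can have arbitrarily many components.

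*Keywords:* partially observable systems; model ambiguity; relative entropy; exponential concavity; control limit policies.

## 1. Introduction

Condition-based maintenance is usually implemented with a control chart. The operator tracks the posterior probability of failure and intervenes when it crosses a limit. In a Bayesian model this practice rests on convexity of the value function, which makes the stopping region convex and ensures that better monitoring cannot hurt.

The Bayesian model may be wrong, however, and one would like to know how much of this structure survives when the operator distrusts it. Kim (2016) posed the question in a model where an adversary distorts the current posterior and its transition law, at entropy prices $\theta_P$ and $\theta_T$. His Theorem 3 states that the robust value function is always convex. His Proposition 3 and Theorem 4 deduce, for $\theta_P=\infty$, a convex stopping region and a two-state control limit. The proof of his Theorem 3 contains a reversed inequality, and we show that all three statements fail for $\theta_P=\infty$ and every finite $\theta_T$.

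Our first result, Theorem 1, determines exactly when convexity survives. It holds for all systems if and only if
$$\alpha\theta_P\le(1-\alpha)\theta_T. \tag{1}$$
Under (1) we prove exponential concavity, which for finite penalties is stronger than convexity. When (1) fails, convexity is lost already with two states and a constant maintenance cost. Condition (1) is also the exact boundary for information always to have nonnegative value, and for the stopping region to be convex whenever the maintenance cost is constant.

We next obtain control limits without using convexity. Theorem 2 allows any number of states and any penalties. Under the usual likelihood ratio assumptions and nondecreasing maintenance costs, it shows that the classical monotonicity condition on costs remains sufficient once the discount factor in it is reduced by an explicit amount. Theorem 3 identifies exactly the two-state costs, within the class of Assumption 1, for which a control limit is optimal regardless of the sensor, the failure probability and the penalties. Proposition 1 shows that no restriction on the penalties alone can guarantee a control limit, short of removing ambiguity.

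The nominal theory is classical. Convexity of the value function goes back to Åström (1969), convexity of stopping regions to Lovejoy (1987a), and the change point threshold to Shiryaev (1963). Likelihood ratio methods were developed by Lovejoy (1987b) and Rieder (1991). Krishnamurthy (2017) surveys these results and their extension to costs that are nonlinear in the belief. We borrow two devices from this literature: the homogeneous extension of a concave function, and the preservation of likelihood ratio order by Bayes' rule. In those works the future is evaluated by an ordinary expectation, whereas here it is evaluated nonlinearly.

The use of two entropy penalties in hidden state models is due to Hansen and Sargent (2007). Saghafian (2018) obtains structural results with a set of candidate models. Bäuerle and Rieder (2017) treat partially observable stopping with a utility of total reward, and Fan and Ruszczyński (2018) develop dynamic programming under nested risk measures. It is known that ambiguity aversion can produce aversion to information (Li 2020), and that social learning can produce multiple thresholds (Krishnamurthy 2012). To our knowledge, the boundary (1) and the control limit conditions below are new.

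## 2. The Nominal Model

A hidden Markov chain on $\{1,\dots,N\}$ has transition matrix $P=(p_{ij})$. After each transition a sensor emits a signal $y$, with density $f_j(y)$ in state $j$ relative to a $\sigma$-finite measure $\lambda$. Running the system for one period in state $i$ earns $r_i$. Stopping for maintenance costs $c_i$ and ends the problem. The discount factor is $\alpha\in(0,1)$. In Kim's notation, $r_i=R_i-C_i$ and $c_i=C_{pi}$.

We call any collection $(P,f,r,c)$ with real vectors $r,c$ a *model*. A *failing system* is a model that satisfies the following.

**Assumption 1.**

(a) $P$ is upper triangular with $p_{ii}<1$ for $i<N$. The profits $r_i$ are nonincreasing with $r_1>0>r_N$, and all $c_i>0$.

(b) The costs $c_i$ are nondecreasing, and $r_N+(1-\alpha)c_N<0$.

Part (a) is Kim's setting. The inequality in (b) says that stopping a failed system is better than running it forever, and it is needed for Kim's Lemma 1. All our counterexamples satisfy both parts.

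Let $\mathcal P$ be the probability simplex, with vertices $e_1,\dots,e_N$. For $\pi\in\mathcal P$ write $q=\pi P$. The signal density and the next posterior are
$$\sigma(\pi,y)=\sum_jq_jf_j(y),\qquad B(\pi,y)_j=\frac{q_jf_j(y)}{\sigma(\pi,y)}.$$
Define
$$Ku(\pi)=\int u(B(\pi,y))\,\sigma(\pi,y)\,\lambda(dy),$$
with integrand zero where $\sigma=0$. The nominal value function solves $V(\pi)=\max\{-c\cdot\pi,\ r\cdot\pi+\alpha KV(\pi)\}$.

When $N=2$, we identify $\pi$ with $x=\pi_2$, put $p=p_{12}$, and write $q=p+(1-p)x$.

## 3. The Robust Model

At each stage, nature may replace the posterior used to evaluate the current reward, paying $\theta_P$ times the relative entropy. It may also replace the law of the next posterior, paying $\theta_T$ times the relative entropy. We allow $\theta_P,\theta_T\in(0,\infty]$, and an infinite penalty switches the corresponding distortion off. Put
$$M_\theta(v;\pi)=-\theta\log\sum_i\pi_ie^{-v_i/\theta},\qquad \mathcal EV=-\theta_T\log Ke^{-V/\theta_T},$$
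with $M_\infty(v;\pi)=v\cdot\pi$, and $\mathcal E=K$ if $\theta_T=\infty$. Let
$$G_1=M_{\theta_P}(-c;\cdot),\qquad G_2=M_{\theta_P}(r;\cdot),\qquad A=G_2-G_1.$$

Kim (2016, Theorem 2) identifies the robust value function with the solution of
$$W=TW,\qquad TV=\max\{G_1,\ G_2+\mathcal E(\alpha V)\}. \tag{2}$$
We take (2) as the definition of $W$. The advantage of continuing and the stopping region are
$$\Phi=A+\mathcal E(\alpha W),\qquad \Sigma=\{\pi:\Phi(\pi)<0\}.$$
Thus $W=G_1+\Phi^+$.

**Lemma 1.**

(a) $T$ is a monotone $\alpha$-contraction of $C(\mathcal P)$ in the supremum norm. Hence $W$ exists, is continuous, and is the uniform limit of value iteration.

(b) Fix $N,\alpha,\theta_P,\theta_T$ and a finite signal set. Then $W$ and $\Phi$ depend continuously on $(P,f,r,c)$ in the supremum norm.

(c) If state $i$ is absorbing, then $W(e_i)=\max\{-c_i,r_i/(1-\alpha)\}$. In a failing system, $W(e_N)=-c_N$ and $e_N\in\Sigma$.

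The proof is in Appendix A.

## 4. Structure of the Optimal Robust Policy

We begin with convexity. We then give a sufficient condition for a monotone policy, and finally show that a restriction on the costs cannot be avoided.

### 4.1. Convexity of the Robust Value Function

The induction step in Kim's proof uses convexity of $z\mapsto e^{-z}$ to bound the argument of $-\theta_T\log(\cdot)$ from above. This bounds the continuation term from below, whereas the proof needs an upper bound. To close the induction we need a stronger hypothesis than convexity.

**Definition 1.** For $0<\kappa<\infty$, let $\mathcal C_\kappa$ be the set of $V\in C(\mathcal P)$ for which $e^{-V/\kappa}$ is concave. Let $\mathcal C_\infty$ be the set of convex $V\in C(\mathcal P)$.

**Lemma 2.**

(a) $\mathcal C_\kappa\subset\mathcal C_{\kappa'}$ when $\kappa\le\kappa'\le\infty$.

(b) If $V\in\mathcal C_\kappa$ and $V'\in\mathcal C_{\kappa'}$, then $\alpha V\in\mathcal C_{\alpha\kappa}$ and $V+V'\in\mathcal C_{\kappa+\kappa'}$.

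(c) Each $\mathcal C_\kappa$ is closed under pairwise maxima and uniform limits.

(d) $\mathcal E$ maps $\mathcal C_{\theta_T}$ into itself.

The proof is in Appendix A. A *garbling* of a sensor is obtained by passing its signal through a Markov kernel that does not depend on the state (Blackwell 1953). Condition (1) is understood to hold whenever $\theta_T=\infty$.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\theta_P,\theta_T\in(0,\infty]$. If (1) holds, then for every model:*

*(a) $W\in\mathcal C_{\theta_P+\theta_T}$, and in particular $W$ is convex;*

*(b) $\Sigma$ is convex if $c_i$ does not depend on $i$;*

*(c) garbling the sensor does not increase $W$ at any belief.*

*If (1) fails, there are failing systems with constant $c_i$ and finitely many signals for which, respectively:*

*(a′) $N=2$ and $W$ is not convex;*

*(b′) $N=3$ and $\Sigma$ is not convex;*

*(c′) $N=2$ and, at some belief, an uninformative sensor gives a strictly larger value than a perfect one.*

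**Proof.** Suppose that (1) holds and put $\kappa=\theta_P+\theta_T$, so that $\alpha\kappa\le\theta_T$. Note that $G_1,G_2\in\mathcal C_{\theta_P}$. If $V\in\mathcal C_\kappa$, Lemma 2 gives in turn
$$\alpha V\in\mathcal C_{\theta_T},\qquad \mathcal E(\alpha V)\in\mathcal C_{\theta_T},\qquad G_2+\mathcal E(\alpha V)\in\mathcal C_\kappa,\qquad TV\in\mathcal C_\kappa .$$
Value iteration from $V=0$ proves (a). It also shows that $G_2+\mathcal E(\alpha W)$ is convex. When $c$ is constant, $\Sigma$ is a strict sublevel set of this function, which proves (b).

For (c), mark the garbled model with a tilde. The garbled posterior is a conditional expectation of the original one. Jensen's inequality therefore gives $Ku\le\tilde Ku$ for concave $u$. By (a), we may take $u=e^{-\alpha\tilde W/\theta_T}$, or $u=-\tilde W$ if $\theta_T=\infty$. This yields $T\tilde W\ge\tilde W$, and hence $W\ge\tilde W$.

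Now suppose that (1) fails. Then $\theta_T<\infty$ and
$$\tau:=(1-\alpha)\theta_T/\alpha<\theta_P.$$
We work with two auxiliary models and perturb them into failing systems at the end. Both have $P=I$ and $c_i=\bar c:=1/(1-\alpha)$. The first has $N=2$ and $r=(1,-1)$. The second has $N=3$ and $r=(2,1,-2)$.

The sensor depends on $\delta\in[0,1)$. Each state $i\ne2$ emits signal $i$. State 2 emits signal 1 with probability $\delta$, and signal 2 otherwise. Write
$$H_\delta=G_2+\mathcal E(\alpha W_\delta),\qquad u_\delta=e^{-\alpha W_\delta/\theta_T}.$$
By Lemma 1(c), $m_i=u_\delta(e_i)$ does not depend on $\delta$, and $m_i=e^{-r_i/\tau}$ for $i=1,2$. On the edge $\pi^z=ze_1+(1-z)e_2$, define the gap between $u_\delta$ and its chord:
$$g_\delta(z)=m\cdot\pi^z-u_\delta(\pi^z).$$

*Step 1: the perfect sensor.* For $\delta=0$ we have $H_0(\pi)=G_2(\pi)-\theta_T\log(m\cdot\pi)$. On the edge, $H_0\ge r_2/(1-\alpha)\ge-\bar c$, so
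$$W_0(\pi^z)=M_{\theta_P}(r;\pi^z)+\frac{\alpha}{1-\alpha}M_\tau(r;\pi^z).$$
For $0<z<1$, the strict Jensen inequality shows that $M_\theta(r;\pi^z)$ is strictly increasing in $\theta$. Therefore
$$\frac{M_\tau(r;\pi^z)}{1-\alpha}<W_0(\pi^z)<\frac{M_{\theta_P}(r;\pi^z)}{1-\alpha}. \tag{3}$$
For $N=2$, the right side of (3) is the value with an uninformative sensor. This is the inequality in (c′).

Since $u_0=e^{-(1-\alpha)W_0/\tau}$, the left inequality in (3) says that $g_0(z)>0$. Put
$$h(s)=(1+s)\,g_0\!\left(\frac{s}{1+s}\right),\qquad s\ge0.$$
Then $h(0)=0$ and $h(1)>0$, while $h(s)/s\to g_0(1)=0$ as $s\to\infty$. Fix $S>1$ such that
$$2\eta:=h(1)-h(S)/S>0.$$

*Step 2: a nearly perfect sensor.* Signal 1 has probability $\pi_1+\delta\pi_2$, and every other signal reveals the state. Hence
$$Ku_\delta(\pi)=m\cdot\pi-(\pi_1+\delta\pi_2)\,g_\delta\!\left(\frac{\pi_1}{\pi_1+\delta\pi_2}\right). \tag{4}$$

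We choose a base point $\pi^*=\omega e_2+(1-\omega)e_N$. For $N=2$, take $\omega=1$. For $N=3$, we have $H_0(e_2)>-\bar c>H_0(e_3)$, so we can take $\omega\in(0,1)$ with $H_0(\pi^*)=-\bar c$. For fixed $s\ge0$ and $t\in\mathbb R$, the point
$$\pi_\delta(s,t)=\pi^*+\delta\omega s(e_1-e_2)+\delta t(e_N-e_2)$$
lies in $\mathcal P$ when $\delta$ is small.

By Lemma 1(b), $g_\delta\to g_0$ uniformly. At $\pi_\delta(s,t)$, the term subtracted in (4) is therefore $\delta\omega h(s)+o(\delta)$. Since $H_0$ is smooth,
$$H_\delta(\pi_\delta(s,t))=H_0(\pi^*)+\delta\,[a_1s-a_2t+a_3h(s)]+o(\delta). \tag{5}$$
The constants $a_1,a_2,a_3$ do not depend on $s$ or $t$, and $a_3=\theta_T\omega/(m\cdot\pi^*)>0$. For $N=3$ we also have $a_2>0$, because $r_3<r_2$ and $m_3>m_2$.

For $N=2$, we have $H_\delta\ge r_2-\alpha\bar c=-\bar c$, so $W_\delta=H_\delta$. Take $t=0$. By (5), the value of $W_\delta$ at $s=1$ exceeds its linear interpolation between $s=0$ and $s=S$ by $2\delta a_3\eta+o(\delta)$. Thus $W_\delta$ is not convex for small $\delta$.

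For $N=3$, define the affine function $t(s)$ by
$$a_2t(s)=a_1s+a_3\big(sh(S)/S+\eta\big).$$
The bracket in (5) equals $-a_3\eta$ at $s=0$ and $s=S$, and it equals $a_3\eta$ at $s=1$. Here $\Phi=H_\delta+\bar c$. So for small $\delta$, $\Phi$ is negative at two points and positive at a point between them.

*Step 3: perturbation.* Fix such a $\delta$. Each conclusion above consists of finitely many strict inequalities among values of $W$ or $\Phi$. Replace row $i$ of $P$ by $(1-\varepsilon)e_i+\varepsilon e_N$, and replace $\bar c$ by $\bar c-\varepsilon$. For small $\varepsilon>0$ the resulting models satisfy Assumption 1, and the inequalities persist by Lemma 1(b). ∎

**Remark 1.** Step 1 explains the boundary. Uncertainty that is never resolved is distorted again in every future period, which amounts to a single distortion of future profit at price $\alpha\theta_P/(1-\alpha)$. Uncertainty that the sensor resolves is distorted once, at price $\theta_T$. Condition (1) says that resolving uncertainty does not lower nature's price. For equal finite penalties it requires $\alpha\le1/2$.

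**Remark 2.** For finite penalties satisfying (1), the index $\theta_P+\theta_T$ in (a) cannot be lowered. Take the model with $N=2$, $P=I$, a perfect sensor, $r=(1,0)$ and $c=(-\theta_T/(\alpha\theta_P),1)$. Then $W(e_1)=\theta_T/(\alpha\theta_P)$ and $W(e_2)=0$. Near $e_2$ it is optimal to continue, and
$$W(\pi)=-(\theta_P+\theta_T)\log\big(\pi_1e^{-1/\theta_P}+\pi_2\big).$$
So $W$ belongs to no smaller class.

### 4.2. Monotone Policies under Both Kinds of Ambiguity

For nonnegative vectors, write $a\preceq b$ if $a_ib_j\ge a_jb_i$ for all $i<j$. This is the likelihood ratio order, and monotonicity of functions on $\mathcal P$ will always refer to it. Write $f(y)=(f_1(y),\dots,f_N(y))$.

**Assumption 2.** All $2\times2$ minors of $P$ are nonnegative, and any two vectors $f(y),f(y')$ are comparable under $\preceq$.

Every two-state failing system satisfies Assumption 2. We will use the Cauchy–Binet identity
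$$(a\cdot\pi')(b\cdot\pi)-(a\cdot\pi)(b\cdot\pi')=\sum_{i<j}(a_jb_i-a_ib_j)\,d_{ij},\qquad d_{ij}=\pi_i\pi_j'-\pi_j\pi_i'. \tag{6}$$
If $\pi\preceq\pi'$, then all $d_{ij}\ge0$. Applying (6) to the columns of $P$ gives $\pi P\preceq\pi'P$. Taking $b=(1,\dots,1)$ gives $a\cdot(\pi'-\pi)=\sum_{i<j}(a_j-a_i)d_{ij}$.

**Lemma 3.** *Under Assumption 2, let $\ell$ be a positive vector and $u\in C(\mathcal P)$. If $u(\pi)/(\ell\cdot\pi)$ is nondecreasing, then so is $Ku(\pi)/(\ell\cdot\pi P)$.*

This is the classical monotonicity lemma after a change of measure. A proof is in Appendix B. It lets us bound the rate at which the continuation term falls, uniformly over sensors. Define
$$\Delta=c_N-c_1,\qquad \Gamma=r_1-r_N,\qquad \beta=\frac{\alpha\,e^{-(2\Delta+\Gamma)/\theta_P}}{1+\alpha\Delta/\theta_T}\in(0,\alpha].$$

**Theorem 2.** *Let $\theta_P,\theta_T\in(0,\infty]$, and consider a failing system satisfying Assumption 2. Suppose that*
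$$r_i+c_i-\beta(Pc)_i\quad\text{is nonincreasing in } i. \tag{7}$$
*Then $\Phi$ is nonincreasing. In particular, $\pi\in\Sigma$ and $\pi\preceq\pi'$ imply $\pi'\in\Sigma$. If $r_i+c_i$ is nonincreasing, then (7) holds for all penalties.*

**Proof.** The rows of $P$ increase under $\preceq$, so $(Pc)_i$ is nondecreasing. This proves the last sentence. Fix $\pi\preceq\pi'$ and put
$$q=\pi P,\qquad q'=\pi'P,\qquad J=c\cdot(q'-q)=(Pc)\cdot(\pi'-\pi)\ge0.$$

We first show that
$$A(\pi')-A(\pi)\le\beta e^{(\Delta+\Gamma)/\theta_P}J,\qquad G_1(\pi)-G_1(\pi')\ge e^{-\Delta/\theta_P}\,c\cdot(\pi'-\pi). \tag{8}$$
Both are immediate if $\theta_P=\infty$. Otherwise put $a_i=e^{c_i/\theta_P}$, $b_i=e^{-r_i/\theta_P}$ and $z_i=r_i+c_i$. Then $A(\pi)=\theta_P\log(a\cdot\pi/b\cdot\pi)$. For $i<j$, condition (7) gives
$$\theta_P(a_jb_i-a_ib_j)=\theta_Pa_jb_i\big(1-e^{-(z_j-z_i)/\theta_P}\big)\le a_jb_i\,\beta\big((Pc)_j-(Pc)_i\big).$$
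The first bound in (8) now follows from $\log t\le t-1$, identity (6), and
$$a_jb_i\le e^{(\Delta+\Gamma)/\theta_P}(a\cdot\pi)(b\cdot\pi').$$
For the second bound, use $\log t\ge1-1/t$ and $\theta_P(a_j-a_i)\ge a_i(c_j-c_i)$:
$$G_1(\pi)-G_1(\pi')\ge\frac{\theta_P\sum_{i<j}(a_j-a_i)d_{ij}}{a\cdot\pi'}\ge e^{-\Delta/\theta_P}\sum_{i<j}(c_j-c_i)d_{ij}.$$

Now let $V$ be continuous with $V-G_1$ nonincreasing, and put $k=\alpha e^{-\Delta/\theta_P}$. By (8), $\alpha V(\pi)+k\,c\cdot\pi$ is nonincreasing. We claim that
$$\mathcal E(\alpha V)(\pi')-\mathcal E(\alpha V)(\pi)\le-\frac{kJ}{1+k\Delta/\theta_T}. \tag{9}$$
For $\theta_T=\infty$, apply Lemma 3 with $\ell=(1,\dots,1)$ to $-\alpha V-k\,c\cdot\pi$. For $\theta_T<\infty$, take
$$u=e^{-\alpha V/\theta_T},\qquad \ell_i=1+k(c_i-c_1)/\theta_T.$$
The function $\log u-\ell\cdot\pi$ is nondecreasing. So is $\ell\cdot\pi-\log(\ell\cdot\pi)$, because $\ell\cdot\pi$ is nondecreasing and at least one. Adding the two shows that $u/(\ell\cdot\pi)$ is nondecreasing. Lemma 3 gives
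$$\theta_T\log\frac{Ku(\pi')}{Ku(\pi)}\ge\theta_T\log\frac{\ell\cdot q'}{\ell\cdot q}\ge\theta_T\frac{\ell\cdot(q'-q)}{\ell\cdot q'}\ge\frac{kJ}{1+k\Delta/\theta_T},$$
which is (9).

Since $k\le\alpha$, we have $k/(1+k\Delta/\theta_T)\ge\beta e^{(\Delta+\Gamma)/\theta_P}$. By (8) and (9), $A+\mathcal E(\alpha V)$ is nonincreasing, and so is its positive part $TV-G_1$. Value iteration from $V=G_1$ shows that $W-G_1$ is nonincreasing. Taking $V=W$ completes the proof. ∎

Without ambiguity, $\beta=\alpha$ and (7) is the classical one-step look-ahead condition. For two states, we say that *a control limit is optimal* if $\Sigma=[0,1]$ or $\Sigma=(\bar x,1]$ for some $\bar x\in[0,1)$.

**Corollary 1.** *For a two-state failing system with any sensor and any penalties, a control limit is optimal whenever*
$$\Delta-\Gamma\le\beta(1-p)\Delta. \tag{10}$$

**Proof.** Condition (10) is (7) for $N=2$. The set $\Sigma$ is then upward closed, and by Lemma 1 it is relatively open and contains $1$. ∎

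**Remark 3.** Let $\theta_P=\infty$ and $\theta_T<\infty$. The right side of (10) is at least half of $(1-p)\min\{\alpha\Delta,\theta_T\}$. Conversely, $\Phi$ can be nonincreasing for every sensor only if $\Delta-\Gamma\le(1-p)\min\{\alpha\Delta,\theta_T\}$. Indeed, its slope at $x=1$ equals $\Delta-\Gamma-\alpha(1-p)\Delta$ for an uninformative sensor, and is at least $\Delta-\Gamma-(1-p)\theta_T$ for a perfect one. As a condition for monotonicity of $\Phi$, (10) is thus sharp within a factor of two.

### 4.3. The Exact Cost Condition for a Control Limit

If $\Delta\le\Gamma$, then (10) holds whatever the other data may be. No other costs give such a guarantee.

**Theorem 3.** *Let $N=2$. Fix $\alpha\in(0,1)$, $\theta_P\in(0,\infty]$, and vectors $r,c$ satisfying Assumption 1.*

*(a) If $\Delta\le\Gamma$, a control limit is optimal for every $p$, every sensor and every $\theta_T$.*

*(b) If $\Delta>\Gamma$, then for every $n\ge1$ there is $p\in(0,1)$ with the following property. For every sufficiently small $\theta_T$, some sensor with $n+1$ signals makes $\Sigma$ have at least $n+1$ connected components. Each signal has positive probability in both states.*

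**Proof.** Part (a) follows from Corollary 1. For (b), note that $A$ is strictly increasing in $x$, since $r_1+c_1<r_2+c_2$. Also, $G_1$ is decreasing. Assumption 1 gives
$$A(1)<\alpha c_2,\qquad A(0)+\alpha G_1(0)>0.$$
Fix $\hat x\in(0,1)$ with $\gamma_0:=A(0)+\alpha G_1(\hat x)>0$.

Put $L=c_2+r_1/(1-\alpha)$ and $\bar W(x)=-c_2+L(1-x)$. Jensen's inequality and Assumption 1 give $G_1\le\bar W$ and
$$G_2+\mathcal E(\alpha\bar W)\le r\cdot\pi+\alpha\bar W(q)\le r\cdot\pi+\alpha\bar W(x)\le\bar W(x).$$
So $T\bar W\le\bar W$. For every $p$, sensor and $\theta_T$, it follows that
$$G_1\le W\le\bar W. \tag{11}$$

Let $B_\Lambda(q)=\Lambda q/(\Lambda q+1-q)$ be the posterior after a signal with likelihood ratio $\Lambda$. Start from $\xi_n=\hat x/2$. For $j=n,\dots,1$ in turn:

1. Set $x_j=\xi_j/2$ and $\gamma_j=(A(\xi_j)-A(x_j))/2>0$.
2. Choose $\Lambda_j>1$ with $\alpha L(1-B_{\Lambda_j}(x_j))<\gamma_j$.
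3. Choose $\xi_{j-1}\in(0,x_j)$ with $B_{\Lambda_j}(2\xi_{j-1})\le\hat x$.

Put $p=\xi_0$ and $\nu_j=\alpha c_2-A(x_j)-\gamma_j$, which is positive because $A(\xi_j)<\alpha c_2$. Define the sensor by
$$f_2(j)=e^{-\nu_j/\theta_T},\qquad f_1(j)=f_2(j)/\Lambda_j,\qquad j=1,\dots,n,$$
with the remaining mass on signal $0$. For small $\theta_T$ that mass is positive, and signal $0$ has likelihood ratio below one.

At $x_j$, keep only signal $j$ in the sum defining $\mathcal E$. Its probability is at least $f_1(j)$, and its posterior is at least $B_{\Lambda_j}(x_j)$. By (11),
$$\Phi(x_j)\le\alpha L\big(1-B_{\Lambda_j}(x_j)\big)-\gamma_j+\theta_T\log\Lambda_j,$$
which is negative for small $\theta_T$.

At $\xi_j$, let $\sigma_i$ and $x_i'$ be the probability and the posterior of signal $i$. Bounding the sum by $n+1$ times its largest term, and using (11), gives
$$\Phi(\xi_j)\ge\min_i\big\{A(\xi_j)+\alpha G_1(x_i')-\theta_T\log\sigma_i\big\}-\theta_T\log(n+1).$$
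If $1\le i\le j$, then $\sigma_i\le f_2(i)$, and the expression in braces is at least $A(\xi_i)-\alpha c_2+\nu_i=\gamma_i$. If $i=0$ or $i>j$, then $q\le2\xi_j$ implies $x_i'\le\hat x$, and the expression is at least $\gamma_0$. Hence $\Phi(\xi_j)>0$ for small $\theta_T$.

The points $x_1,\dots,x_n,1$ of $\Sigma$ are therefore separated by the points $\xi_1,\dots,\xi_n$ outside it. ∎

The failure of control limits does not depend on small penalties or specially designed sensors.

**Proposition 1.** *Fix $\alpha,p\in(0,1)$ and $(\theta_P,\theta_T)\ne(\infty,\infty)$.*

*(a) Let $\theta_P=\infty$, and take any two-state sensor whose two signal laws are distinct and mutually absolutely continuous. There are $r,c$ satisfying Assumption 1 for which $\Sigma$ is disconnected and $W$ is not convex.*

*(b) Let $\theta_P<\infty$, and take an uninformative two-state sensor. There are $r,c$ satisfying Assumption 1 for which $\Sigma$ is disconnected.*

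The proof is in Appendix C. Part (a) covers Gaussian sensors. Part (b) shows that a control limit can fail even when (1) holds and $W$ is convex.

### 4.4. Application to Change Point Detection in Mining

The mining application of Kim (2016) has
$$\alpha=0.95,\qquad p=0.03,\qquad r=(90,-90),\qquad c=(450,1000),\qquad \theta_P=\infty.$$
Here $\Delta=550>\Gamma=180$. Corollary 1 guarantees a control limit for every sensor, including his Gaussian one, when $\theta_T\ge1413$.

For smaller penalties the answer can depend on the sensor. Take $\theta_T=50$ and replace the Gaussian sensor by an alarm. The alarm never sounds in the healthy state, and sounds with probability $0.005$ in the failed state. Let $x'\le q$ be the posterior after silence. Since $W(1)=-1000$,
$$\Phi(x)=540+370x-50\log\!\big[0.005\,q\,e^{19}+(1-0.005q)\,e^{-0.019W(x')}\big].$$
Because $W(x')\ge G_1(q)$, the second term in the bracket lies between $0$ and $e^{8.55+10.45q}$. This gives the following bounds.

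| $x$ | Logarithm of the bracket | $\Phi(x)$ | Optimal action |
|---|---|---|---|
| $0$ | $\le10.44$ | $\ge18$ | continue |
| $0.1$ | $\ge11.62$ | $\le-4$ | stop |
| $0.4$ | $\le13.58$ | $\ge9$ | continue |
| $1$ | $=19$ | $=-40$ | stop |

It is optimal to stop at a failure probability of $0.1$ and to continue at $0.4$. At the lower belief, nature can exaggerate the chance of an alarm and so threaten a large rise in the maintenance cost. At the higher belief, more of that cost is incurred even by stopping at once, so stopping offers less protection.

Since $G_1$ is affine and $W=G_1+\Phi^+$, the table also shows that $W$ is not convex.

## 5. Conclusions

In this robust maintenance model, convexity and control limits depend on different things. Convexity for all systems is decided by the penalties and the discount factor, through (1). A two-state control limit for all sensors, failure probabilities and penalties is decided by the costs, through $\Delta\le\Gamma$. When $\Delta>\Gamma$ and the penalties and failure probability are given, (10) is a sufficient condition. We have not determined the exact condition in that case.

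## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For continuous $u$, the product $u(B)\sigma$ is jointly continuous in $(\pi,P,f(y))$, including where $\sigma=0$. It is bounded by $\|u\|\sum_jf_j(y)$. By dominated convergence, $T$ preserves continuity. The map $\mathcal E$ is monotone and commutes with the addition of constants. This proves (a).

With finitely many signals, $\mathcal E(\alpha V)(\pi)$ and $TV(\pi)$ are jointly continuous in $\pi$ and the data, for each fixed $V\in C(\mathcal P)$. Let primes denote perturbed data. Compactness of $\mathcal P$ gives $\|T'W-TW\|\to0$, and contraction gives
$$\|W'-W\|\le\|T'W-TW\|/(1-\alpha).$$
The claim for $\Phi$ follows from $\|\mathcal E'(\alpha W')-\mathcal E'(\alpha W)\|\le\alpha\|W'-W\|$. This proves (b).

At an absorbing state, (2) reads $W(e_i)=\max\{-c_i,r_i+\alpha W(e_i)\}$, which has the stated solution. In a failing system it follows that $W(e_N)=-c_N$ and $\Phi(e_N)=r_N+(1-\alpha)c_N<0$. ∎

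**Proof of Lemma 2.** For (a), compose $e^{-V/\kappa}$ with the increasing concave map $t^{\kappa/\kappa'}$, or with $\log t$ if $\kappa'=\infty$.

The first claim of (b) is immediate. For the second, if both indices are finite, $e^{-(V+V')/(\kappa+\kappa')}$ is a weighted geometric mean of two positive concave functions, and is therefore concave. If an index is infinite, both functions are convex by (a).

Part (c) holds because minima and limits of concave functions are concave.

For (d), let $u$ be concave. Its homogeneous extension $\hat u(z)=\|z\|_1u(z/\|z\|_1)$, with $\hat u(0)=0$, is concave on the nonnegative orthant. We have
$$Ku(\pi)=\int\hat u\big(q_1f_1(y),\dots,q_Nf_N(y)\big)\,\lambda(dy),$$
and $q$ is linear in $\pi$, so $Ku$ is concave. Apply this to $u=e^{-V/\theta_T}$, or to $u=-V$ if $\theta_T=\infty$. ∎

## Appendix B. Proof of Lemma 3

Fix $\pi\preceq\pi'$, so that $q\preceq q'$. Put $v(\pi)=u(\pi)/(\ell\cdot\pi)$ and
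$$s(y)=\frac{\sum_j\ell_jq_jf_j(y)}{\ell\cdot q},\qquad \varphi(y)=v(B(\pi,y)).$$
Define $s',\varphi'$ from $\pi'$ in the same way. Then $s$ is a probability density, $\varphi$ is defined wherever $s>0$, and $Ku(\pi)/(\ell\cdot q)=\int\varphi s\,d\lambda$.

The increment that we must show to be nonnegative is the double integral of
$$\Psi(y,y')=[\varphi'(y')-\varphi(y)]\,s(y)s'(y'),$$
read as zero when $s(y)s'(y')=0$. It suffices to show that $\Psi(y,y')+\Psi(y',y)\ge0$. By symmetry and Assumption 2, we may suppose $f(y)\preceq f(y')$.

Componentwise products preserve $\preceq$. Hence $\varphi'(y')\ge\varphi(y)$, and $\varphi'\ge\varphi$ pointwise, whenever the values are defined. Identity (6) gives
$$s(y)s'(y')\ge s(y')s'(y).$$
If the right side is zero, the sum equals $\Psi(y,y')\ge0$. Otherwise all four values are defined, and the sum is at least
$$[\varphi'(y')-\varphi(y')+\varphi'(y)-\varphi(y)]\,s(y')s'(y)\ge0.\qquad∎$$

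## Appendix C. Proof of Proposition 1

Let $\phi=A+\mathcal E(\alpha G_1)$. From $W=G_1+\Phi^+$ we get $\phi\le\Phi\le\phi+\alpha\max\Phi^+$. Hence
$$\phi\le\Phi\le\phi+\frac{\alpha}{1-\alpha}\max\phi^+. \tag{12}$$

**Part (a).** For $\varepsilon,\eta>0$, take
$$c_1=\alpha p,\qquad c_2=c_1+1,\qquad r_1=\alpha^2p+\varepsilon,\qquad r_2=-(1-\alpha)c_2-\eta.$$
Assumption 1 holds. Let $x'$ be the random next posterior, whose mean is $q$. Then
$$\phi(x)=\varepsilon(1-x)-\eta x-D(x),\qquad D(x)=\theta_T\log\mathbb E\,e^{\alpha(x'-q)/\theta_T}\ge0.$$
The function $D$ does not depend on $\varepsilon$ or $\eta$. Since the signal laws differ, $D(0)>0$. For a constant $C$, Taylor's theorem gives
$$D(x)\le C\operatorname{Var}(x')\le C\,\mathbb E(1-x')^2=C(1-q)\int(1-x')f_1\,d\lambda.$$
As $x\uparrow1$, we have $x'\to1$ at every signal with $f_2>0$. These signals have full $f_1$-measure, so dominated convergence yields $D(x)=o(1-x)$.

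Choose $\varepsilon<(1-\alpha)D(0)$. Next choose $x_0\in(0,1)$ with $D(x_0)<\varepsilon(1-x_0)$, and then $\eta$ so small that $\phi(x_0)>0$. By (12), $\Phi(x_0)>0$ and
$$\Phi(0)\le\varepsilon/(1-\alpha)-D(0)<0.$$
Also $\Phi(1)<0$, so $\Sigma$ is disconnected. Since $G_1$ is affine, $W=G_1+\Phi^+$ is not convex.

**Part (b).** Take $c_2=1$ and $c_1\in(0,1)$. Put
$$L_1(x)=(1-x)e^{c_1/\theta_P}+xe^{c_2/\theta_P},\qquad \psi(x)=L_1(x)L_1(q)^{-\alpha}.$$
Choose $c_1$ so small that $\psi(0)<1$. Since $L_1(q)\ge L_1(x)$,
$$\psi''(x)=\alpha(1-p)(L_1')^2L_1(q)^{-\alpha-2}\big[(1+\alpha)(1-p)L_1(x)-2L_1(q)\big]<0.$$

Let $L_2$ be the affine function that agrees with $\psi$ at $\varepsilon$ and $2\varepsilon$. Take $\varepsilon>0$ so small that $2\varepsilon<p$ and $L_2(0)<1$. Strict concavity gives
$$L_2(0)>\psi(0)>0,\qquad L_2(1)>\psi(1)=e^{(1-\alpha)c_2/\theta_P}.$$
Thus $r_1=-\theta_P\log L_2(0)$ and $r_2=-\theta_P\log L_2(1)$ satisfy Assumption 1.

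With an uninformative sensor, $\phi=\theta_P\log(\psi/L_2)$ and $\Phi(x)=\phi(x)+\alpha\Phi^+(q)$. We always have $q\in[p,1]$, and $\phi<0$ on that interval. Hence $\max_{[p,1]}\Phi^+\le\alpha\max_{[p,1]}\Phi^+$, so this maximum is zero. It follows that $\Phi=\phi$ and $\Sigma=[0,\varepsilon)\cup(2\varepsilon,1]$. ∎
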